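# The Exact Pool-Size Exponent of Positive-Weight Batch Quadrature with Gaussian Kernel and Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian quadrature via kernel recombination selects nodes from a pool of $N$ random candidates and certifies them by a quadrature rule with non-negative weights. We determine how accurate such a rule can be for the squared exponential kernel and a Gaussian prior, in any fixed dimension $d$ and without warping. For a pool drawn from the prior, the least worst-case error over all batch sizes and non-negative weights is
$$N^{-\beta+o(1)},\qquad \beta=\kappa\operatorname{arcoth}\kappa>1,\qquad \kappa=\sqrt{1+2a},$$
where $a$ is the largest ratio of prior variance to squared lengthscale. We identify this error up to a polylogarithmic factor, including a correction governed by the first Airy zero. The best previous upper bound was $N^{-1}$ up to logarithms. Over all proposals for an i.i.d. pool, the optimal error is $\exp(-\Theta((N/\log N)^{1/d}))$. For $d=1$ we also treat the posterior variance. All batches of $n$ points from a prior pool of size $e^{o(n)}$ share one exponential rate, which is strictly slower than the eigenvalue decay.

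## 1 Introduction

Comparing scientific models by their evidence requires integrating a likelihood against a prior. When each likelihood value costs a simulation, one wants few evaluations, made in parallel. Bayesian quadrature (BQ) addresses the first requirement with a Gaussian process surrogate, and batch BQ addresses the second.

Adachi et al. [1] proposed BASQ, which draws a large pool of candidates and compresses it into a batch by kernel recombination. Their guarantee is the sum of a spectral term and a pool term of order $N^{-1/2}$. For a Gaussian kernel and prior the spectral term decays exponentially, and they describe the convergence as empirically exponential once the pool is large. Their analysis allows unbounded domains. It is natural to ask whether better weights or test functions could remove the pool term.

This paper shows that they cannot while the weights remain non-negative, and finds the best possible replacement. The obstruction comes from the unbounded domain. A Gaussian pool ends near radius $\sqrt{2\log N}$, and a positive rule can compensate only partly for the missing tail.

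## 2 Background

**Gaussian setting.** After an affine change of variables and a normalisation, a non-degenerate Gaussian prior and squared exponential kernel become
$$f=\mathcal N(0,I_d),\qquad K(x,y)=\exp\Big(-\tfrac12\sum_{i=1}^d a_i(x_i-y_i)^2\Big),\qquad a:=a_1\ge\dots\ge a_d>0 .$$
Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$, and put
$$\kappa=\sqrt{1+2a},\qquad \omega=\frac{\kappa-1}{\kappa+1}=e^{-2\operatorname{arcoth}\kappa},\qquad \beta=\kappa\operatorname{arcoth}\kappa .$$
Let $Y$ be a fixed finite set of points evaluated in earlier iterations, possibly empty. The posterior kernel $C_Y$ has RKHS $\mathcal H_Y=\{h\in\mathcal H:h|_Y=0\}$.

**Bayesian and kernel quadrature.** For weights $w$ on a finite set $X$, define
$$\operatorname{wce}(w,X)=\sup_{h\in\mathcal H_Y,\ \|h\|\le1}\Big|\int hf-\sum_{x\in X}w_xh(x)\Big|,\qquad E_+(X)=\inf_{w\ge0}\operatorname{wce}(w,X).$$
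The infimum over all real weights is the posterior standard deviation $\operatorname{sd}(X)$ of the evidence [7]. Equivalently,
$$\operatorname{sd}(X)=\sup\Big\{\int hf:\ h\in\mathcal H_Y,\ \|h\|\le1,\ h|_X=0\Big\}.\tag{1}$$

**Kernel recombination.** BASQ draws a pool $X$ of $N$ independent points from a proposal $g$ and extracts $n$ nodes with non-negative weights. The proof of [1, Theorem 1] gives
$$\mathbb E\operatorname{sd}(X_{\rm quad})\le\mathbb E\operatorname{wce}(w_{\rm quad},X_{\rm quad})\le2\Big(\int K_1(x,x)f(x)\,dx\Big)^{1/2}+O(N^{-1/2}),\tag{2}$$
where $K_1$ is the residual of a rank-$(n-1)$ approximation of the current kernel. The error in the middle is at least $E_+(X)$, whatever batch size, test functions or solver are used.

**Proposal distributions.** Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. We consider proposals satisfying
$$b\,\varphi_t\le g\le B\,\varphi_t\tag{3}$$
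for fixed $t,b,B>0$. The case $t=1$ includes the prior, which [1, Lemma 1] selects for the first iteration. It also includes the mixture $(1-r)f+r\tilde A$ of [1], where $r<1$ and $\tilde A(x)\propto C_Y(x,x)f(x)$.

## 3 Related works

**Positive weights on random nodes.** The bound (2) builds on [5]. The closest result to ours is due to Hayakawa [4]. For a pool from the prior, it gives $E_+(X)=O((\log N)^d/N)$ with high probability in our setting. That paper notes that experiments suggest faster convergence. Theorem 1 improves the exponent for every lengthscale and proves a matching lower bound.

Neumayer, Schäfer and Ullrich [12] prove upper bounds for positive weights on random nodes with logarithmic oversampling. The upper bound in Theorem 2 is in that spirit, and the contribution there is the lower bound for every proposal. The benefit of over-dispersed sampling was observed for signed weights in [2].

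**Gaussian kernel quadrature.** Rescaled Gauss–Hermite rules with Gaussian-corrected weights appear in [8, 9], and our algorithm borrows this device. Polyanskiy and Wu [14] approximate the Gaussian Laplace transform by compactly supported laws, up to constants in the exponent. Theorem 3 is related to the flat limits of [10].

**Techniques.** Our polynomial witness adapts the classical extremal description of the largest zero of an orthogonal polynomial [15]. Obtaining positive cubature on dense sets by duality follows [11]. Excluding holes by a sign-changing witness follows [16].

## 4 Proposed method

### 4.1 General idea

**Tail obstruction.** In the variable $u=\sqrt\kappa x$, the unit ball of $\mathcal H$, multiplied by $f$, has Hermite coefficients of order at most $\omega^{j/2}$ in degree $j$. A positive rule of degree about $2m$ must reach the largest zero of the $m$-th Hermite polynomial, which is near $2\sqrt m$. A prior pool reaches $|u|\approx\sqrt{2\kappa\log N}$. This suggests $m\approx\frac\kappa2\log N$ and error $\omega^m\approx N^{-\beta}$.

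**Attaining the limit.** We blur a radial Gauss rule by a very narrow Gaussian. Each blurred node can then be replaced by nearby candidates, preserving both positivity and the required moments exactly.

**Summary of contribution.** The last three rows are two-sided estimates.

| Pool | Weights | Error |
|---|---|---|
| Prior | Recombination [1] | Spectral term $+\,O(N^{-1/2})$ |
| Prior | Best non-negative [4] | $O((\log N)^d/N)$ |
| Prior | Best non-negative (Theorem 1) | $N^{-\beta+o(1)}$ |
| Best i.i.d. proposal | Best non-negative (Theorem 2) | $\exp(-\Theta((N/\log N)^{1/d}))$ |
| Prior, $d=1$, $\log N=o(n)$ | BQ on any $n$ candidates (Theorem 3) | $(a/(1+a))^{n/2+o(n)}$ |

### 4.2 Algorithm

Let $p_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$, let $p_\alpha$ be their tensor products, and let $z_m$ be the largest zero of $p_m$.

> **Algorithm 1** (for large $N$)
> 1. Take the largest $m$ with $z_{m+d}+1/m\le\sqrt{2\kappa t\,(\log N-(3d+2)\log\log N)}$.
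> 2. Set $u_i=\sqrt\kappa\,x_i$ for the candidates $x_i$, and discard those with $|u_i|>2\sqrt m$.
> 3. Find a basic solution $v\ge0$ of $\sum_iv_ip_\alpha(u_i)=\mathbf 1_{\{\alpha=0\}}$ for $|\alpha|\le2m$.
> 4. Return weights $w_i\propto v_i\,e^{(\kappa-1)|x_i|^2/2}$, normalised to sum to one.

Step 3 is one linear programme. It selects at most $\binom{2m+d}{d}=O((\log N)^d)$ nodes.

## 5 Convergence analysis

Constants may depend on $d,K,Y,t,b,B$. Let $-\zeta=-2.338\ldots$ be the first zero of the Airy function $\mathrm{Ai}$. All proofs are in the Appendix.

**Theorem 1.** *Let $X$ consist of $N$ independent points from a density satisfying (3). With probability $1-O(1/\log N)$,*
$$\log E_+(X)=-t\beta\log N-\zeta\operatorname{arcoth}(\kappa)\,(4\kappa t\log N)^{1/3}+O(\log\log N).\tag{4}$$
*The same formula holds for $\log\mathbb E\,E_+(X)$. Algorithm 1 attains the upper bound. The lower bound requires only $g\le B\varphi_t$.*

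The two leading terms do not depend on the dimension or the earlier observations. The exponent $\beta$ decreases from $\infty$ to $1$ as $a$ increases. The initial synthetic configuration of [1], with prior variance $2$ and lengthscale $2$, has $a=1/2$ and $\beta\approx1.246$. The lower bound also covers pure uncertainty sampling ($r=1$).

The proof also determines the cost of constructing Gaussian cubature by sampling. Say that a finite set *carries degree $D$* if some non-negative weights on it integrate all polynomials of degree at most $D$ exactly against $\mathcal N(0,I_d)$.

**Corollary 1.** *Fix $d$. Let $N_D$ be the least number of independent standard Gaussian points that carry degree $D$ with probability at least $1/2$. Then*
$$\log N_D=D-2^{2/3}\zeta D^{1/3}+O(\log D).$$

For comparison, [6, Theorems 3 and 6] give $N_D=O(8^DD^d)$.

Theorem 1 shows that widening the proposal improves the exponent, although the prior minimises the Monte Carlo constant in the first iteration. The next result bounds the gain from any proposal.

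**Theorem 2.** *Let $Y=\emptyset$, and let $X$ consist of $N$ independent points from a probability measure $g_N$. There are $c,C>0$, depending only on $K$, with the following properties.*

*(i) For every sequence $(g_N)$, with probability tending to one, $E_+(X)\ge\exp(-C(N/\log N)^{1/d})$.*

*(ii) For $g_N=\mathcal N(0,D_NI_d)$ with a suitable $D_N\asymp(N/\log N)^{1/d}$, with probability tending to one, $E_+(X)\le\exp(-c(N/\log N)^{1/d})$.*

These results concern the middle term of (2). The posterior variance allows signed weights and can be much smaller. In one dimension we determine its rate as well.

**Theorem 3.** *Let $d=1$, $Y=\emptyset$ and $\rho=a/(1+a)$. Let $X$ consist of $N$ independent points from a density $g\le B\varphi_t$. There is $C$ such that, with probability $1-O(1/N)$, every $X'\subset X$ with $n=|X'|\ge C\log N$ satisfies*
$$\Big|\log\operatorname{sd}(X')-\frac n2\log\rho\Big|\le C\sqrt{n\log N}.$$

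Here the eigenvalues of $K$ on $L^2(f)$ decay geometrically with ratio
$$\lambda=\frac{2a}{1+2a+\sqrt{1+4a}}<\rho .$$
The spectral term $(n\sigma_n+\sum_{j>n}\sigma_j)^{1/2}$ of [1] is therefore $\lambda^{n/2+o(n)}$. No selection rule attains it, with any weights, unless the pool is exponentially large in $n$. When $\log N=o(n)$, recombination has the same exponential rate as an arbitrary choice of $n$ candidates.

## 6 Discussion

In the Gaussian setting, the pool term of BASQ can be improved from $N^{-1/2}$ to $N^{-\beta+o(1)}$, and no further with non-negative weights on the same pool. Faster convergence requires wider proposals or signed weights.

Like the analysis in [1], ours concerns one iteration, fixed hyperparameters and an unwarped model. It is asymptotic in fixed dimension, and the remainder in (4) may exceed the Airy term at practical pool sizes. The exact posterior-variance rate for $d\ge2$ is not determined here.

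## References

1. M. Adachi, S. Hayakawa, M. Jørgensen, H. Oberhauser, M. A. Osborne. Fast Bayesian inference with batch Bayesian quadrature via kernel recombination. *NeurIPS*, 2022.
2. F.-X. Briol, C. J. Oates, J. Cockayne, W. Y. Chen, M. Girolami. On the sampling problem for kernel quadrature. *ICML*, 2017.
3. T. S. Chihara. *An Introduction to Orthogonal Polynomials*. 1978.
4. S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.
5. S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
6. S. Hayakawa, H. Oberhauser, T. Lyons. Hypercontractivity meets random convex hulls. arXiv:2210.05787, 2022.
7. F. Huszár, D. Duvenaud. Optimally-weighted herding is Bayesian quadrature. *UAI*, 2012.
8. T. Karvonen, C. J. Oates, M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.*, 2021.
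9. T. Karvonen, S. Särkkä. Gaussian kernel quadrature at scaled Gauss–Hermite nodes. *BIT*, 2019.
10. T. Karvonen, S. Särkkä. Worst-case optimal approximation with increasingly flat Gaussian kernels. arXiv:1906.02096, 2019.
11. H. N. Mhaskar, F. J. Narcowich, J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.*, 2001.
12. S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
13. *NIST Digital Library of Mathematical Functions*, Chapter 18.
14. Y. Polyanskiy, Y. Wu. Note on approximating the Laplace transform of a Gaussian on a complex disk. Preprint, 2020.
15. G. Szegő. *Orthogonal Polynomials*. 4th edition, 1975.
16. V. A. Yudin. Coverings of a sphere, and extremal properties of orthogonal polynomials. *Discrete Math. Appl.*, 1995.

## Appendix A. Convergence analysis

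### A.1 Hermite identities

Throughout, $U$ is standard Gaussian, $m$ and $D$ are sufficiently large, and constants may change between lines. Put $\psi_j(u)=\pi^{-1/4}p_j(\sqrt2u)e^{-u^2/2}$. The tensor products $\psi_\alpha$ are orthonormal in $L^2(\mathbb R^d)$ and are eigenfunctions of the unitary Fourier transform. Write
$$\mathcal F_D=\operatorname{span}\{\psi_\alpha:|\alpha|\le D\}=\{Pe^{-|u|^2/2}:\deg P\le D\}.$$
We use the following classical facts [13, §§18.9, 18.14, 18.16(v), 18.18]:
$$up_j=\sqrt{j+1}\,p_{j+1}+\sqrt j\,p_{j-1},\qquad p_j'=\sqrt j\,p_{j-1},\qquad |p_j(u)|\le e^{u^2/4},\tag{5}$$
$$z_m^2=4m-4\zeta m^{1/3}+O(1),\tag{6}$$
and Mehler's formula, valid for complex $|r|<1$:
$$\sum_jr^j\psi_j(u)\psi_j(v)=\frac1{\sqrt{\pi(1-r^2)}}\exp\frac{4ruv-(1+r^2)(u^2+v^2)}{2(1-r^2)}.\tag{7}$$
In particular, $|\psi_\alpha|\le1$. Define $\Phi_\alpha(x)=e^{|x|^2/2}\psi_\alpha(\sqrt\kappa x)$.

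**Lemma 1.** *(i) If $d=1$, $F\in\mathcal F_D$ and $h(x)=e^{x^2/2}F(\sqrt\kappa x)$, then $\|h\|_{\mathcal H}\le C\omega^{-D/2}\|F\|_2$.*

*(ii) For any $d$, each function in the unit ball of $\mathcal H$, and also the constant $1$, has a pointwise expansion $\sum c_\alpha\Phi_\alpha$ with $|c_\alpha|\le C\omega^{|\alpha|/2}$.*

*Proof.* Taking $r=\omega$ in (7) and using $\kappa^2=1+2a$ gives
$$e^{-a|x-y|^2/2}=(\pi(1-\omega^2))^{d/2}\sum_\alpha\omega^{|\alpha|}\Phi_\alpha(x)\Phi_\alpha(y).$$
This feature expansion proves (i), and proves (ii) for the unit ball of the isotropic kernel. Since $a_i\le a$, the spectral density of $K$ is at most a constant times that of the isotropic kernel. Thus $\mathcal H$ embeds boundedly in the isotropic RKHS.

For the constant, take $v=0$ and $r=\mathrm i\sqrt\omega$ in (7). The right side is a multiple of $e^{-u^2/(2\kappa)}=e^{-x^2/2}$. Multiply by $e^{x^2/2}$ and take products over coordinates. ∎

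### A.2 Proof of Theorem 1

We begin with a deterministic lower bound.

**Lemma 2.** *There is a constant $A$ such that, if every $x\in X$ has first coordinate satisfying $\sqrt\kappa x_1\le z_m-A/\sqrt m$, then $E_+(X)\ge m^{-C}\omega^m$.*

*Proof.* Put $z=z_m$, $\theta=z-A/\sqrt m$ and $q(u)=p_m(u)/(u-z)$. The Christoffel–Darboux formula gives
$$\sum_{j<m}p_j(z)p_j(u)=\sqrt m\,p_{m-1}(z)q(u).$$
At $u=z$ this reads $\sum_{j<m}p_j(z)^2=mp_{m-1}(z)^2$. Hence $\mathbb Eq(U)^2=1$. Also $\mathbb E[p_mq]=0$, since $\deg q<m$.

Let $s=|Y|$, and set
$$S(u)=\prod_{y\in Y}(u-\sqrt\kappa y_1)^2,\qquad P(u)=(u-\theta)q(u)^2S(u).$$
Define $S_1,S_2$ by $S=S(z)+(u-z)S_1$ and $S_1=S_1(z)+(u-z)S_2$. Using $(u-z)q=p_m$, we obtain
$$\mathbb EP=\frac A{\sqrt m}\Big(S(z)+\mathbb E[p_m^2S_2]\Big)+\mathbb E[p_m^2S_1].$$
If $s=0$, then $S_1=S_2=0$. Otherwise they are fixed polynomials in $(u,z)$ of degrees $2s-1$ and $2s-2$. By (5), multiplication by $u$ has Gaussian $L^2$ norm $O(\sqrt m)$ on polynomials of degree $m+O(1)$. Since $z\sim2\sqrt m$,
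$$S(z)\ge m^s,\qquad \mathbb E[p_m^2S_2]=O(m^{s-1}),\qquad \mathbb E[p_m^2S_1]=O(m^{s-1/2}).$$
These constants do not depend on $A$. A large fixed $A$ therefore gives $\mathbb EP\ge m^{-1/2}$.

Let $F=Pe^{-u^2/2}\in\mathcal F_{2m+2s-1}$. Cauchy–Schwarz and (5) give $q^2e^{-u^2/2}\le m$, so
$$\|F\|_2^2\le\sqrt{2\pi}\,m\,\mathbb E[(U-\theta)^2S^2q^2]\le m^C.$$
Now define
$$h(x)=e^{x_1^2/2}F(\sqrt\kappa x_1)\prod_{i\ge2}e^{-a_ix_i^2/2}.$$
Each factor with $i\ge2$ has norm one in its univariate RKHS, so Lemma 1 gives $\|h\|\le m^C\omega^{-m}$. Moreover, $h$ vanishes on $Y$, is non-positive on $X$, and satisfies $\int hf=c\,\mathbb EP$ with $c>0$. Every non-negative rule on $X$ thus has error at least $cm^{-1/2}$ on $h$. ∎

For the upper bound, call a finite set $V$ a *$\delta$-net* of a ball if every point of the ball lies within $\delta$ of $V$. Write $\mathbb B(R)$ for the centred ball of radius $R$.

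**Lemma 3.** *There are $T,\eta>0$, depending only on $d$, such that every $(\eta/\sqrt D)$-net $V$ of $\mathbb B(T\sqrt D)$ carries degree $D$.*

*Proof.* By Farkas' lemma, it suffices to show that $\int F\le0$ whenever $F\in\mathcal F_D$, $\|F\|_2=1$ and $F\le0$ on $V$. Since $\|F\|_\infty\le(D+1)^{d/2}$, we have
$$\|F\|_1\ge(D+1)^{-d/2}.\tag{8}$$
Multiplication by $u_i$ maps $\mathcal F_j$ into $\mathcal F_{j+1}$ with norm at most $\sqrt{2(j+1)}$. Together with $|u|^{2D}\le d^{D-1}\sum_iu_i^{2D}$, this gives $\||u|^DF\|_2\le(2\sqrt{dD})^D$. Take $T=6\sqrt d$ and $R=T\sqrt D$. By Cauchy–Schwarz,
$$\int_{|u|>R}|F|\le CR^{d/2}3^{-D}\le2^{-D}.$$
The same estimate holds for $\widehat F$, which lies in the complex span of the same $\psi_\alpha$.

Fix a real Schwartz function $\chi$ whose convolution multiplier is compactly supported, takes values in $[0,1]$, and equals one on the unit ball. Put $G=F*(R^d\chi(R\,\cdot))$. The estimate for $\widehat F$ gives $\|F-G\|_\infty\le2^{-D}$. With $\delta=\eta/\sqrt D$ and $\eta$ small enough,
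$$\int\sup_{|v|\le\delta}|G(u+v)-G(u)|\,du\le\|F\|_1\int\sup_{|v|\le T\eta}|\chi(u+v)-\chi(u)|\,du\le\tfrac14\|F\|_1.$$
Every $u\in\mathbb B(R)$ is within $\delta$ of a point where $F\le0$. Hence, by (8),
$$\int F_+\le\tfrac14\|F\|_1+CD^{d/2}2^{-D}<\tfrac12\|F\|_1.$$
Therefore $\int F=2\int F_+-\|F\|_1<0$. ∎

A finer net allows the radius to be reduced to essentially that of Lemma 2.

**Lemma 4.** *Every $m^{-3}$-net $V$ of $\mathbb B(z_{m+d}+1/m)$ carries degree $2m$.*

*Proof.* Write $U=\Xi\Theta$ in law, where $\Theta$ is uniform on the sphere and $\Xi$ is independent, with density proportional to $|\xi|^{d-1}e^{-\xi^2/2}$ on $\mathbb R$. Replace $\Xi$ by a variable $\Xi'$ distributed according to its $(m+1)$-point Gauss rule. Then $U'=\Xi'\Theta$ has the moments of $U$ up to degree $2m$.

The Gauss nodes are the eigenvalues of the generalised Hermite Jacobi matrix [3, Chapter V]. Its diagonal is zero, and its off-diagonal entries are
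$$\sqrt{j+(d-1)\mathbf 1_{\{j\text{ odd}\}}}\le\sqrt{j+d-1},\qquad1\le j\le m.$$
It is thus dominated entrywise by the trailing principal block of the Hermite Jacobi matrix of order $m+d$. The spectral radius is monotone on non-negative matrices, so $|U'|\le z_{m+d}$.

Let $\varepsilon=m^{-2}$. For $|v|\le z_{m+d}$, the set $(V-v)/\varepsilon$ is a $(1/m)$-net of $\mathbb B(m)$. By Lemma 3, the vector of moments of $\mathcal N(v,\varepsilon^2I)$ up to degree $2m$ lies in the closed convex cone generated by evaluations on $V$.

The law of $\sqrt{1-\varepsilon^2}\,U'+\varepsilon U''$, with $U''$ independent standard Gaussian, is a mixture of such Gaussians. Its moment vector therefore lies in the same cone. Up to degree $2m$, its moments are those of $U$. ∎

**Lemma 5.** *If $V\subset\mathbb B(2\sqrt m)$ carries degree $2m$, then steps 3 and 4 of Algorithm 1 give a rule on $V/\sqrt\kappa$ with worst-case error at most $m^C\omega^m$.*

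*Proof.* We first show that
$$\sum_{|\alpha|\le m}p_\alpha(u)^2\ge\frac{e^{|u|^2/2}}{(m+1)(4m+1)}\qquad\text{for }|u|\le2\sqrt m.\tag{9}$$
The left side is the diagonal of the reproducing kernel of a rotation-invariant polynomial space. It is therefore radial, and at least $p_m(\tau)^2+p_{m-1}(\tau)^2$ with $\tau=|u|$.

Put $y_j=p_j(\tau)e^{-\tau^2/4}$. Then $y_m''+Wy_m=0$, where $W=m+\frac12-\tau^2/4\ge\frac12$ on $[0,2\sqrt m]$. The Sonin function $y_m^2+(y_m')^2/W$ has derivative $-W'(y_m')^2/W^2\ge0$. At zero it is at least $1/(m+1)$, by (5) and $p_{2j}(0)^2=\binom{2j}j4^{-j}\ge1/(2j+1)$. Since $y_m'=\sqrt m\,y_{m-1}-\tau y_m/2$, it is at most $(4m+1)(y_m^2+y_{m-1}^2)$. This proves (9).

Applying the cubature $(v_i,u_i)$ to (9) gives $\sum_iv_ie^{|u_i|^2/2}\le m^C$. Set $\tilde w_i=\kappa^{-d/2}v_ie^{(\kappa-1)|x_i|^2/2}$. Then
$$\sum_i\tilde w_i\Phi_\alpha(x_i)=\kappa^{-d/2}\sum_iv_ie^{|u_i|^2/2}\psi_\alpha(u_i),\qquad\int\Phi_\alpha f=(2\pi\kappa)^{-d/2}\int\psi_\alpha .$$
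These agree for $|\alpha|\le2m$, because $e^{|u|^2/2}\psi_\alpha$ is a polynomial of degree $|\alpha|$. For every $\alpha$, the first has modulus at most $m^C$ and the second has modulus $\kappa^{-d/2}|\psi_\alpha(0)|\le1$.

The expansions in Lemma 1(ii) can be integrated termwise, since $\|\psi_\alpha\|_1$ grows at most polynomially. On the unit ball of $\mathcal H$, and on the constant $1$, the error is therefore at most
$$m^C\sum_{|\alpha|>2m}\omega^{|\alpha|/2}\le m^{C'}\omega^m.$$
Unit-ball functions satisfy $|h|\le1$. Normalising the weights thus changes the rule by at most $|\sum_i\tilde w_i-1|\le m^{C'}\omega^m$. ∎

*Proof of Theorem 1.* Put $L=\log N$ and $m_*=\kappa tL/2+\zeta(\kappa tL/2)^{1/3}$. Formula (4) says that $\log E_+(X)=m_*\log\omega+O(\log L)$. By (6),
$$z_m^2=2\kappa tL+O(\log L)\quad\Longrightarrow\quad m=m_*+O(\log L).\tag{10}$$

For the lower bound, let $R_+^2=2t(L+\log L)$. The probability that some candidate has first coordinate above $R_+$ is at most $BNe^{-R_+^2/(2t)}=B/L$. Outside this event, apply Lemma 2 with the least $m$ such that $z_m-A/\sqrt m\ge\sqrt\kappa R_+$. By (6), this $m$ satisfies the hypothesis of (10).

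For the upper bound, let $R_-^2=2t(L-(3d+2)\log L)$ and take $m$ from Algorithm 1. Again (10) applies. Put $\delta=m^{-3}/\sqrt\kappa$, and cover $\mathbb B(R_-)$ by at most $L^C$ balls of radius $\delta/2$ centred in it. Each has $g$-mass at least
$$c\,\delta^de^{-R_-^2/(2t)}\ge cL^2/N.$$
All of them contain candidates, except with probability $e^{-cL^2}$.

After multiplication by $\sqrt\kappa$, the pool is then an $m^{-3}$-net of $\mathbb B(z_{m+d}+1/m)$. It remains so after step 2, because $z_{m+d}+2/m\le2\sqrt m$ by (6). Lemmas 4 and 5 give the upper bound. The statement about expectations follows because $E_+(X)\le1$ always. ∎

*Proof of Corollary 1.* Take $m=\lfloor D/2\rfloor$ and $Y=\emptyset$ in the proof of Lemma 2. The polynomial $P$ has degree at most $D$, has positive mean, and is non-positive for $u_1\le\theta$. A set carrying degree $D$ must therefore have a point with $u_1>\theta$. This gives $N_De^{-\theta^2/2}\ge1/2$.

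Conversely, take $m=\lceil D/2\rceil$. The covering argument above shows that $m^C\exp(z_{m+d}^2/2)$ points supply the net in Lemma 4 with probability at least $1/2$. Now apply (6) to both bounds. ∎

### A.3 Proof of Theorem 2

**Lemma 6.** *Let $Y=\emptyset$. If $X$ misses a ball of radius $D^{-1/2}$ whose centre satisfies $|x_0|\le\sqrt D$, then $E_+(X)\ge e^{-CD}$.*

*Proof.* With $\chi$ as in Lemma 3, fix $\Lambda$ so large that $H(y)=(1-|y|^2)\chi(\Lambda y)^2$ has positive integral. The function $H$ is non-positive outside the unit ball, and $\widehat H$ is bounded with compact support. Set
$$h(x)=H\big(\sqrt D(x-x_0)\big)\,e^{x_0\cdot(x-x_0)}K(x,x_0).$$
Then $h\le0$ on $X$.

The functions $K(x,0)\prod_i(\sqrt{a_i}x_i)^{\alpha_i}/\sqrt{\alpha_i!}$ form an orthonormal basis of $\mathcal H$ [8, §1.2]. By translation invariance, for $v\in\mathbb C^d$ the function $e^{v\cdot(x-x_0)}K(x,x_0)$ has complexified norm $\exp(\sum_i|v_i|^2/(2a_i))$. Fourier inversion of $H$ now gives $\|h\|\le e^{CD}$. Finally,
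$$\int hf=f(x_0)D^{-d/2}\int H(y)\exp\Big(-\sum_i\frac{(1+a_i)y_i^2}{2D}\Big)dy\ge cD^{-d/2}e^{-D/2},$$
because the last integral tends to $\int H>0$. Dividing by $\|h\|$ proves the claim. ∎

*Proof of (i).* Let $J=\lceil8N/\log N\rceil$ and $D=C_1J^{1/d}$. For large $C_1$, there are $J$ disjoint balls of the kind in Lemma 6. At least $J/2$ of them have $g_N$-mass at most $2/J$. Each of these is empty with probability at least $e^{-4N/J}\ge N^{-1/2}$.

Emptiness events for disjoint balls have non-positive covariance. The number of empty balls therefore has variance at most its mean, and its mean is at least $J/(2\sqrt N)\to\infty$. Chebyshev's inequality and Lemma 6 finish the proof. ∎

*Proof of (ii).* Let $D$ be the largest even integer below $c_1(N/\log N)^{1/d}$, and take $g_N=\mathcal N(0,DI)$. Cover $\mathbb B(T\sqrt D)$ by $O(D^d)$ balls of radius $\eta/(2\sqrt D)$ centred in it. Each has mass at least $cD^{-d}$. For small $c_1$, all are occupied with probability tending to one. By Lemma 3, $X$ then carries degree $D$, with weights $w$ summing to one.

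Let $\Delta(\xi)$ be the error of this rule on $e^{\mathrm i\xi\cdot x}$. Always $|\Delta|\le2$. Taylor's theorem and moment matching give
$$|\Delta(\xi)|\le2\,\mathbb E(\xi\cdot U)^D/D!\le2(e|\xi|^2/D)^{D/2}.$$
For $\xi\sim\mathcal N(0,\operatorname{diag}(a_i))$, the spectral representation of $K$ yields
$$\operatorname{wce}(w,X)^2=\mathbb E|\Delta(\xi)|^2\le4e^{-D}+4\,\mathbb P(|\xi|^2>D/e^2)\le Ce^{-cD}.\qquad∎$$

### A.4 Proof of Theorem 3

Use the variable $\xi=\sqrt a\,x$. In the basis of Lemma 6,
$$h=F(\xi)e^{-\xi^2/2},\quad F(\xi)=\sum_j\frac{c_j\xi^j}{\sqrt{j!}},\quad\|h\|^2=\sum_jc_j^2,\quad\int hf=\frac{\mathbb EF(\sqrt\rho\,U)}{\sqrt{1+a}}.$$
With probability at least $1-2B/N$, the candidates are distinct and satisfy $|\xi|\le R:=2\sqrt{at\log N}$. Fix any $n$ of them, $\xi_1,\dots,\xi_n$. For large $N$ and $C$, we have $1\le R\le\sqrt{\rho n}/10$. We estimate (1) up to a factor $e^{O(R\sqrt n)}$.

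**Upper bound.** Suppose that $\|h\|\le1$ and $F$ vanishes at the nodes. Newton's formula gives
$$F(\xi)=F[\xi_1,\dots,\xi_n,\xi]\prod_i(\xi-\xi_i).$$
The divided difference of $\xi^j$ vanishes for $j<n$. For $j\ge n$ it is the complete homogeneous symmetric polynomial of degree $j-n$, whose modulus is at most $\sum_{k+l=j-n}\binom{n+k}kR^k|\xi|^l$. Using $|c_j|\le1$ and $\mathbb E|U|^j\le\sqrt{j!}$, we get
$$\mathbb E|F(\sqrt\rho U)|\le\sum_{s=0}^n\sum_{k,l\ge0}\binom ns\binom{n+k}kR^{s+k}\rho^{(n-s+l)/2}\sqrt{\frac{(n-s+l)!}{(n+k+l)!}}.$$
The factorial ratio is largest at $l=0$. Since $\binom ns\sqrt{(n-s)!/n!}\le n^{s/2}/s!$, the sum is at most
$$\frac{\rho^{n/2}}{1-\sqrt\rho}\,e^{R\sqrt{n/\rho}}\sum_kR^k\sqrt{\binom{n+k}k\frac1{k!}}.$$
Apply Cauchy–Schwarz with weights $\theta^k$, where $\theta=R/\sqrt n$. The last sum is at most
$$(1-\theta)^{-(n+1)/2}e^{R^2/(2\theta)}=e^{O(R\sqrt n)}.$$

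**Lower bound.** Let $\nu\in\{n,n+1\}$ be even. Take $F$ monic of degree $\nu$ with the nodes as its roots, repeating one if necessary. Then
$$\|h\|\le\sum_s\binom\nu sR^s\sqrt{(\nu-s)!}\le\sqrt{\nu!}\,e^{R\sqrt\nu}.$$
We have $F\ge(|\xi|-R)^\nu$ outside $[-R,R]$ and $F\ge-(2R)^\nu$ inside. Therefore
$$\mathbb EF(\sqrt\rho U)\ge(\sqrt{\rho\nu}-R)^\nu\,\mathbb P(U\ge\sqrt\nu)-(2R)^\nu.$$
Here $\mathbb P(U\ge\sqrt\nu)\ge c\nu^{-1/2}e^{-\nu/2}$. The subtracted term is negligible, because $R\le\sqrt{\rho\nu}/10$ and $0.2<0.9e^{-1/2}$. The expectation is thus at least $(\rho\nu/e)^{\nu/2}e^{-O(R\sqrt n)}$. Stirling's formula and (1) give $\operatorname{sd}(X')\ge\rho^{n/2}e^{-O(R\sqrt n)}$.

Both bounds hold for all subsets on the same event, and $R\sqrt n=O(\sqrt{n\log N})$. ∎
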